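# Fast and Even Model Spreading on Mobile Agents with One Cached Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

Model caching lets mobile agents in Decentralized Federated Learning (DFL) relay each other's models, with the aim of spreading them both quickly and evenly. We ask how far these two aims are compatible. For a large fleet with uniformly random meetings, we determine the optimal trade-off over all linear aggregation rules and all cache sizes. Suppose each agent expects $t$ meetings, and the variance of a model's total influence on the fleet must be at most $u$. For large $t$ and $e^{-t/2}\ll u\le1$, the smallest achievable variance of an aggregated model is
$$e^{-t}\Big(t+\frac{(1-u)^2}{4u}+o(1/u)\Big).$$
For $u=0$ it is exactly $e^{-t/2}$, so no perfectly even rule beats pairwise averaging. The optimum is attained with a single cached vector, while cache-free convex rules can miss it by an unbounded factor. Uniform averaging of an unlimited cache lies at the endpoint $u=1$, where the variance of the global model doubles. For a finite fleet of $N$ agents, we reduce the time needed to match a central server from about $2\ln N$ to $\ln N+\ln\ln N+O(1)$, which is optimal.

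## 1 Introduction

### 1.1 Model Caching on Mobile Agents

Vehicles and other mobile agents can exchange models only when they meet. The classical response is pairwise averaging, in which both agents adopt the mean of their two models [2, 3]. Wang, Xiong, Cao, Li and Liu [1] proposed `Cached-DFL`, in which agents store the models they receive, relay them at later meetings, and average their caches at the end of each epoch. Their stated design goal is "fast and even" model spreading.

These are two different requirements. Spreading is *fast* if each agent soon averages many models. It is *even* if all models have the same total influence on the fleet. Pairwise averaging is perfectly even. However, it gives a well-informed agent and a poorly informed one the same weight, which slows it down. Averaging a cache removes this defect, but a model that happens to be copied early then counts more than the others.

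### 1.2 Can Spreading Be Both Fast and Even?

To be even, an agent would like to discount models that have many copies elsewhere. It cannot see those copies. We show that this lack of knowledge imposes a trade-off that no cache can remove, and we compute it. Our contributions are as follows.

1. We determine the trade-off, with sharp constants, over all rules whose weights depend on an agent's complete contact history (Theorem 1).
2. We design a rule that attains it with one cached vector and two scalars (Algorithm 1). Cache-free convex rules cannot do so (Theorem 3).
3. We show that uniform cache averaging doubles the variance of the global model (Theorem 2), and we derive the smallest possible training error on a quadratic objective (Corollary 1).
4. For finite fleets, we find the time needed to match a central server up to an additive constant. It is asymptotically half that of pairwise averaging (Theorem 4).

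**Table 1: Notations and Terminologies.**

| Notation | Description |
|---|---|
| $N$ | Number of agents |
| $t$ | Epoch length, in expected meetings per agent |
| $w_{ij}$ | Weight of model $j$ in the output of agent $i$ |
| $I_j=\sum_iw_{ij}$ | Influence of model $j$ |
| $V$, $U$ | Dispersion and unevenness |
| $v_0(t)$ | $t/(e^t-1)$ |
| $f(u)$ | $(1+u)^2/(4u)$ |
| $\lesssim$ | Inequality up to an absolute constant |

## 2 Background

### 2.1 Mobility and Aggregation Rules

Each pair of agents meets according to an independent Poisson process of rate $1/(N-1)$, so each agent has meetings at rate one. Agent $j$ starts the epoch $[0,t]$ with a locally trained model $x_j$.

A *route* starts at some agent at time $0$ and moves forward in time. At each meeting of its current agent, it continues with either participant. We write $j\to i$ if a route leads from $(j,0)$ to $(i,t)$. The *past* of agent $i$ consists of the space-time points on routes to $(i,t)$. Let $\mathcal F_i$ record all meetings on these routes, with identities and times, together with any randomness independent of the mobility.

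**Definition 1 (Rule).** A random matrix is *causal* if its $i$-th row is $\mathcal F_i$-measurable and supported on $\{j:j\to i\}$. A *rule* is a causal matrix $w$ with row sums one. Agent $i$ outputs $\sum_jw_{ij}x_j$.

There is no limit on storage or communication, and weights may be negative.

**Definition 2 (Dispersion and Unevenness).**
$$V(w)=\frac1N\sum_{i,j}\mathbb E\,w_{ij}^2,\qquad U(w)=\frac1N\sum_j\mathbb E(I_j-1)^2 .$$

For i.i.d. inputs of unit variance, $V$ is the average variance of an agent's output. The global model, meaning the mean of all outputs, has variance $(1+U)/N$.

### 2.2 Global Training Objective

These two quantities determine the training error exactly on the simplest objective. Let $F(x)=\frac12(x-x^*)^2$. In each epoch, every agent takes one SGD step of size $\eta$ with i.i.d. centered gradient noise, and the fleet then applies a rule. All agents start from the same model.

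**Proposition 1.** Suppose the law of the rule is invariant under relabeling the agents. Let $N\to\infty$ with $\eta N\to\lambda$, and let dispersion and unevenness converge to $V<1$ and $U$. The steady-state mean squared error of an agent, divided by that of centralized FL, converges to
$$1+\mathcal E,\qquad \mathcal E=\frac{U+2\lambda V}{1-V}.$$

Thus dispersion can be offset by a smaller step size, but unevenness cannot.

### 2.3 Aggregation with One Cached Vector

For a parameter $u\in(0,1]$, define
$$\theta(s)=\frac{u}{\sqrt{u^2+(1-u^2)e^{-s}}},\qquad a(s)=\frac{1+\theta(s)}2 .$$

> **Algorithm 1: One-Vector Caching**
>
> **Input:** local models $x_i$, parameter $u$, epoch length $t$.
>
> 1. Agent $i$ sets the vectors $y_i=z_i=x_i$ and the scalars $Y_i=n_i=1$.
> 2. When $i$ and $k$ meet at time $s$, both set
> $$(y,Y)\leftarrow a(s)\,(y_i+y_k,\;Y_i+Y_k),\qquad (z,n)\leftarrow(z_i+z_k,\;n_i+n_k).$$
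> 3. At time $t$, agent $i$ multiplies $(y_i,Y_i)$ by $\exp(-\int_0^t\theta)$.
>
> **Output:** $y_i+(1-Y_i)\,z_i/n_i$.

*Remark 1.* For small $u$, the working model $y$ starts by averaging ($a\approx\frac12$) and ends by adding ($a\approx1$). The cached vector $z$ is used only at the end, to make the weights sum to one. The algorithm needs a clock, but no agent identities and no knowledge of $N$.

## 3 Convergence Analysis

**Definition 3 (Optimal Dispersion).** $V^*(t,u)$ is the infimum of $\liminf_{N\to\infty}V(w^N)$ over all sequences of rules with $\limsup_{N\to\infty}U(w^N)\le u$.

**Theorem 1.**

(a) For every $t>0$, $V^*(t,0)=e^{-t/2}$. Pairwise averaging attains this value.

(b) For every $t>0$ and $0<u<1$,
$$V^*(t,u)\ \ge\ \max\Big\{v_0(t),\ \frac{(1+u)^2\,e^{-t}}{4\sqrt{u^2+(1-u^2)e^{-t}}}\Big\}.$$

(c) Let $t\to\infty$, and let $u=u(t)\le1$ satisfy $ue^{t/2}\to\infty$. Then
$$V^*(t,u)=e^{-t}\Big(t+\frac{(1-u)^2}{4u}+o(1/u)\Big).$$
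Algorithm 1, with parameter $(1-o(1))u$, attains this expression.

In particular, for $e^{-t/2}\ll u\ll1/t$ the optimal rules satisfy $UV\sim\frac14e^{-t}$. In this range, halving the dispersion requires doubling the unevenness.

### 3.1 Proof Sketch

Complete proofs are in Appendix A.

**Step 1:** We compute the second moments of the weights $G$ of the working model $y$. Its influence $M_j$ is a martingale with variance at most $u$.

**Step 2:** An agent can partly predict $M_j$ from the route along which model $j$ arrived. The schedule $\theta$ is chosen so that this prediction telescopes to an affine function of $G_{ij}$.

**Step 3:** As a result, every rule satisfies the same linear identity, which links its influence to $M$ and its weights to $G$. The Cauchy–Schwarz inequality gives (a) and (b).

**Step 4:** We show that forcing the row sums to equal one barely changes the influence. This gives both the upper and the lower bound in (c).

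## 4 Comparison of Caching Strategies

### 4.1 Uniform Averaging of the Cache

Consider `Cached-DFL` with equal dataset sizes, an unlimited cache, and only models of the current epoch ($\tau_{max}=1$ in [1]). Its weights are $p_{ij}=\mathbf 1\{j\to i\}/m_i$, where $m_i=\#\{j:j\to i\}$.

**Theorem 2.** For $t\ge1$, as $N\to\infty$, we have $V(p)\to v_0(t)$ and $U(p)\to1+O(\sqrt t\,e^{-t/2})$.

This rule is the fastest possible. For large $t$, however, its global model is as noisy as a uniform average over half of the fleet, even though all agents are equally mobile. Algorithm 1 with $u=t^{-1/2}$ has dispersion $(1+o(1))v_0(t)$ and vanishing unevenness. An average of $C$ raw models has $V\ge1/C$, so it needs about $e^t/t$ of them to be equally fast.

### 4.2 Caching vs. Non-caching

Call a rule *cache-free and convex* if each agent holds one model and replaces it, at each meeting, by a convex combination of its own and its partner's. The coefficients may depend arbitrarily on the pasts of the two agents.

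**Theorem 3.** There is an absolute constant $c>0$ such that, for $e^{-t/4}\le u\le\frac12$, every sequence of cache-free convex rules with $\limsup U\le u$ satisfies
$$\liminf V\ \ge\ c\,t^{1/12}\,e^{-t}/u .$$

For $e^{-t/4}\le u\le1/t$, Algorithm 1 therefore beats all such rules by an unbounded factor. By Theorem 1, further cache space gains only a factor $1+o(1)$.

### 4.3 Impact on Training Error

**Corollary 1.** In Proposition 1, let $t\to\infty$ and $1\ll\lambda\ll e^t/t$. Up to a factor $1+o(1)$, the excess error is as follows.

| Rule | Excess error $\mathcal E$ |
|---|---|
| Pairwise averaging | $2\lambda e^{-t/2}$ |
| Uniform averaging of an unlimited cache | $1$ |
| Algorithm 1 with $u=\sqrt{\lambda e^{-t}/2}$ | $\sqrt{2\lambda}\,e^{-t/2}+2\lambda te^{-t}$ |
| Infimum over all rules | $\sqrt{2\lambda}\,e^{-t/2}+2\lambda te^{-t}$ |

Pairwise averaging matches centralized FL only when $\eta N\ll e^{t/2}$. Algorithm 1 nearly squares this range, to $\eta N\ll e^t/t$. Since $V\ge v_0(t)$, no rule extends it further.

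### 4.4 Finite Fleets

For finite $N$, define
$$\chi^2=NV-1=\sum_{i,j}\mathbb E(w_{ij}-1/N)^2 .$$
This is the relative excess variance of an agent's output over the server's average. Jensen's inequality gives $U\le\chi^2$, so a small $\chi^2$ requires both speed and evenness. Pairwise averaging needs time about $2\ln(N/\varepsilon)$ to reach $\chi^2\le\varepsilon$.

Here a two-step version of the schedule $\theta$ suffices. Average pairwise until time $s$, and then give each agent a counter $n=1$. At each later meeting, both agents adopt the model $(nx+n'x')/(n+n')$ and the counter $n+n'$.

**Theorem 4.** Let $N\ge6$ and $0<\varepsilon\le1$. With $s=2\ln(95/\varepsilon)$, this rule has $\chi^2\le\varepsilon$ at time
$$t=\ln N+\ln\ln N+2\ln(95/\varepsilon).$$
Every rule with $\chi^2\le1$ needs $t\ge\ln(N/2)+\ln\ln(N/2)$.

At fixed accuracy, an unlimited cache thus saves only $O(1)$ meetings per agent compared with a counter.

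## 5 Related Work

Pairwise averaging was analyzed in [2, 3]. Chatterjee, Diaconis, Sly and Zhang [4] proved that it has an $\ell_1$ cutoff, at time $\log_2N\approx1.44\ln N$ in our units. The expected $\ell_1$ error is at most $\sqrt{\chi^2}$, so the rule of Theorem 4 also mixes before that time. Node memory has been used to accelerate averaging on poorly connected graphs [5, 6]. Theorem 1(a) shows that in a large well-mixed fleet, no linear method that preserves the fleet average gains from memory.

Several of our ingredients are known. Adding the states of meeting agents is the information percolation model of Duffie, Giroux and Manso [7], which converges at the meeting rate and corresponds to our endpoint $u=1$. Carrying a scalar weight with the value comes from push-sum [8]. Linear collision rules with constant coefficients appear in kinetic theory [9], and Step 2 is a spine decomposition in the sense of [10]. The time reversal used for finite fleets is also used for the age of gossip [11]. To our knowledge, the trade-off, the schedule that attains it, and the bounds over all causal rules are new.

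In DFL, recent work studies averaging over temporal networks [12] and optimal freshness weights under client outages [13]. Liang, Song and Yuan [14] remove the bias of row-stochastic mixing asymptotically by tracking $N$ coefficients per agent. Theorem 1 limits what any such correction can achieve within a fixed number of meetings as the fleet grows.

## 6 Conclusion & Future Work

Under well-mixed mobility, fast and even spreading obey a sharp trade-off, and one cached vector attains it.

Our results concern linear rules that aggregate the models of one epoch. Theorems 1–3 let $N$ grow before $t$. Theorem 3 assumes convex coefficients, whereas Algorithm 1 can produce negative weights. Road networks, grouped mobility and caches that span several epochs remain open. So does the question of whether a bounded cache can improve the term $2\ln(1/\varepsilon)$ in Theorem 4.

## Appendix A: Proofs

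### A.1 Preliminaries

Write $\langle A,B\rangle=\frac1N\mathbb E\sum_{ij}A_{ij}B_{ij}$ and $\|A\|^2=\langle A,A\rangle$. Write $|\cdot|$ for the Euclidean norm of a row. We use $I_j(A)$ and $U(A)$ for arbitrary matrices.

Give each route the weight
$$g(s)=e^{-\int_0^s\theta}\prod_{s'\le s}a(s')\le1,$$
where the product runs over all its meetings, whether or not it changes agent. Let $G_{ij}(s)$ be the total weight of the routes from $(j,0)$ to $(i,s)$. Set $G=G(t)$ and $M_j(s)=\sum_iG_{ij}(s)$. If $c_{ij}$ counts the routes from $(j,0)$ to $(i,t)$, then Algorithm 1 has weights
$$w_{ij}=G_{ij}+(1-Y_i)\frac{c_{ij}}{n_i},\qquad Y_i=\sum_jG_{ij},\qquad n_i=\sum_jc_{ij}.$$
A meeting of $k$ and $l$ increases $M_j$ by $\theta(G_{kj}+G_{lj})$. On average this cancels the decay, so $M_j$ is a martingale with mean one.

**The large-fleet limit.** The number $n$ of routes out of one agent has drift $n$, and each jump at most doubles it. Hence $(\mathbb En^k)'\le(2^k-1)\mathbb En^k$, and for fixed $t$ all moments are bounded uniformly in $N$. By time reversal, the same holds for routes into one agent.

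The meeting graph is a sparse Erdős–Rényi multigraph. It converges locally to the Poisson$(t)$ Galton–Watson tree with independent uniform meeting times. The entries of our explicit matrices are at most $2c_{ij}$ in absolute value, so their row and column moments converge to the values on this tree.

On the tree, the two participants of a meeting have disjoint, independent pasts. Routes out of an agent, or into an agent, form a rate-one Yule process. Their number after time $s$ is geometric with mean $e^s$, so
$$\mathbb P(n=k)\le e^{-s},\qquad \mathbb E[1/n]=v_0(s).$$
Double counting in the finite fleet lets us exchange expected sums over descendants with expected sums over ancestors.

**Second moments on the tree.** Let $q(s)=\mathbb E|G_i(s)|^2=\mathbb E\sum_iG_{ij}(s)^2$. A weight $g$ splits at rate one into two weights $ag$. Therefore
$$q'=(2a^2-1-2\theta)q=\big(-1+\tfrac12(1-\theta)^2\big)q,\qquad \operatorname{Var}M_j(s)=\int_0^s\theta^2q .$$
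For $u<1$, put $b=u^2/(1-u^2)$. Then $\theta^2/(1-\theta^2)=be^s$ and $\theta'=\frac12\theta(1-\theta^2)$, so $(\ln f(\theta))'=-\frac12(1-\theta)^2$. It follows that
$$q(s)=e^{-s}\frac{f(u)}{f(\theta(s))}\le e^{-s}f(u),\qquad \operatorname{Var}M_j(s)=\int_u^{\theta(s)}\frac{8bf(u)}{(1+x)^2}\,dx\le u. \tag{1}$$
For $u=1$ we have $q(s)=e^{-s}$ and $\operatorname{Var}M_j(s)=1-e^{-s}$, so both inequalities still hold.

For $u<1$, let $h=2\theta/(1-\theta)$. Substitution gives
$$h(s)=\frac{2be^s(1+\theta(s))}{\theta(s)},\qquad h(0)-u=4bf(u),\qquad h(s)^2q(s)=\frac{16b^2e^sf(u)}{\theta(s)}. \tag{2}$$

**Lemma 1.** On the tree, for any schedule with values $\theta\in[0,1]$, we have $\mathbb EY=1$ and $\mathbb EY^k\le k!$. Moreover, $Q=|G_i(s)|^2/q(s)$ satisfies $\mathbb EQ^{5/4}\le100$.

*Proof.* With $\tilde Y$ an independent copy of $Y$,
$$(\mathbb EY^k)'=a^k\,\mathbb E(Y+\tilde Y)^k-(1+k\theta)\,\mathbb EY^k .$$
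For $k=1$ this vanishes. If the lower moments satisfy the claim and $\mathbb EY^k=k!$, the right side is at most $k!\,[(k+1)a^k-1-k\theta]$. This expression is convex in $\theta$ and nonpositive at $\theta=0$ and $\theta=1$. The claim follows by comparison and induction.

At a meeting, $Q$ becomes $a^2(Q+\tilde Q)$. Between meetings it grows at rate $1-2a^2$. Using $(x+y)^{5/4}\le(x+y)(x^{1/4}+y^{1/4})$ and $\mathbb EQ=1$, the moment $\mu=\mathbb EQ^{5/4}$ satisfies
$$\mu'\le\big(2a^{5/2}-1-\tfrac54(2a^2-1)\big)\mu+2 .$$
The bracket is convex in $a^2\in[\frac14,1]$ and below $-\frac1{50}$ at both endpoints. Hence $\mu\le100$. ∎

### A.2 An Identity for All Causal Matrices

For $s\le t$, let $G^{[s]}_{ij}$ be the sum of $g(s)$ over all routes from $(j,0)$ to $(i,t)$. Thus $G^{[t]}=G$.

**Lemma 2.** Fix $0<u<1$ and $s\le t$. Let $A=A^N$ be causal, with $\frac1N\mathbb E\sum_{ij}A_{ij}=1$ and $\|A\|$ bounded. As $N\to\infty$,
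$$\frac1N\sum_j\mathbb E\big[(I_j(A)-1)(M_j(s)-1)\big]+h(s)\,\langle A,G^{[s]}\rangle=h(0)+o(1).$$

*Proof.* Let $H=1+h=a/(1-a)$. Since $H'=\theta H$, the product $Hg$ is constant along a route between meetings. At a meeting at time $s'$, it changes by $Hg(s')(1-1/a)=-g(s')$. Hence every route satisfies
$$g(s)+\sum_{\text{meetings }s'\le s}g(s')=1+h(0)-h(s)g(s). \tag{3}$$

Explore the past of $i$ backward from time $t$. This reveals only meetings that involve an agent inside the past. Given $\mathcal F_i$, the meetings among agents outside the past therefore remain Poisson, and each such agent meets at a rate in $[1-n_i/(N-1),\,1]$. A route that leaves the past never returns to it. So a weight that leaves the past contributes to $\mathbb E[M_j(s)\mid\mathcal F_i]$ its own value times a factor in $[1-tn_i/(N-1),\,1]$.

For $j\to i$, define
$$\delta_{ij}=\mathbb E[M_j(s)\mid\mathcal F_i]-1-h(0)+h(s)G^{[s]}_{ij},$$
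and set $\delta_{ij}=0$ otherwise.

If $n_i=m_i$, the route from $j$ to $i$ is unique. At each of its meetings, exactly one branch, of weight $g(s')$, leaves the past. By (3), $|\delta_{ij}|\le H(0)\,tn_i/(N-1)$.

If $n_i\ne m_i$, there are at most $n_i$ routes from $j$ to $i$, each with at most $n_i$ meetings. Hence $|\delta_{ij}|=O_{u,t}(n_i^2)$. This event has vanishing probability, and $n_i$ has bounded moments. Therefore $\|\delta\|\to0$.

Finally, causality gives
$$\frac1N\sum_j\mathbb E[I_j(A)M_j(s)]=1+h(0)-h(s)\langle A,G^{[s]}\rangle+\langle A,\delta\rangle .$$
Subtracting one completes the proof. ∎

### A.3 The Cost of Normalization

**Lemma 3.** On the tree, let $R=\sum_{i:\,j\to i}(1-Y_i)/n_i$. For $t\ge1$ and $0<u\le1$,
$$\mathbb ER^2\lesssim(t+1/u)\,e^{-t}.$$

*Proof.* Let $\rho_s(\nu,y)$ be the expected sum of $(1-Y_i)/n_i$ over the time-$t$ descendants of an agent whose state $(n,Y)$ at time $s$ is set to $(\nu,y)$. Two distinct routes out of $j$ separate at a unique meeting. Given the state after that meeting, their branches are independent. Double counting gives
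$$\mathbb ER^2=\mathbb E\frac{(1-Y)^2}{n}+2\int_0^t\mathbb E\Big[n_1\,\rho_s\big(n_1+n_2,\ a(s)(Y_1+Y_2)\big)^2\Big]ds. \tag{4}$$
Here $(n_\ell,Y_\ell)$ are independent copies of the state at time $s$.

Since $Y_1^2\le n_1|G_1(s)|^2$, (1) implies
$$\mathbb E\big[(1+Y_1^2)/n_1\big]\lesssim(s+1/u)\,e^{-s}. \tag{5}$$
Taking $s=t$ bounds the first term of (4).

Put $r=t-s$. An agent at time $t$ has $m$ ancestors at time $s$, where $m$ is geometric with mean $e^r$. Let $g_1,\dots,g_m\le1$ be the corresponding route weights over $[s,t]$, and let $\Gamma=\sum_\ell g_\ell$. By Lemma 1, $\mathbb E\Gamma^2\le2$. Set $n_{-\ell}=\sum_{k\ne\ell}n_k$ and $Y_{-\ell}=\sum_{k\neq\ell}g_kY_k$. Double counting again gives
$$\rho_s(\nu,y)=\mathbb E\sum_{\ell=1}^m\frac{1-Y_{-\ell}-g_\ell y}{n_{-\ell}+\nu},\qquad\text{so}\qquad \mathbb E[n_1\rho_s(n_1,Y_1)]=\mathbb E(1-Y)=0. \tag{6}$$

We show that $\rho_s$ is nearly constant. The event $m\le5$ has probability at most $5e^{-r}$, so it contributes $O(e^{-r}(1+y)/\nu)$.

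Given $m\ge6$, the AM–GM and Jensen inequalities give
$$\mathbb E\,n_{-\ell}^{-4}\le(m-1)^{-4}\big(\mathbb E\,n_1^{-4/5}\big)^5\lesssim(me^s)^{-4}.$$
The $\ell$-th summand in (6) differs from $(1-Y_{-\ell})/n_{-\ell}$ by at most
$$\frac{(1+Y_{-\ell})\,\nu}{n_{-\ell}^2}+\frac{g_\ell\, y}{n_{-\ell}}.$$
Given $m$ and the weights, the $L^2$ norm of $Y_{-\ell}$ is at most $\sqrt2\,\Gamma$. By Cauchy–Schwarz, the conditional expectations of these differences sum to $O\big(e^{-s}(\nu e^{-s}+y)(1+\Gamma)/m\big)$. Also, $\mathbb E[(1+\Gamma)/m]\lesssim(\mathbb Em^{-2})^{1/2}\lesssim e^{-r/2}$.

Hence, for a number $\bar\rho_s$ that does not depend on $(\nu,y)$,
$$|\rho_s(\nu,y)-\bar\rho_s|\lesssim e^{-s-r/2}(\nu e^{-s}+y)+e^{-r}(1+y)/\nu .$$
The second identity in (6) and Lemma 1 now give $|\bar\rho_s|\lesssim e^{-s-r/2}$.

The third moments of $Y_1$ and $e^{-s}n_1$ are bounded. Together with (5), this shows that the integrand in (4) is
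$$\lesssim e^{-s-r}+e^{-2r}(s+1/u)e^{-s}=e^{-t}\big(1+e^{-r}(s+1/u)\big).$$
Integrating over $s$ proves the lemma. ∎

### A.4 Proofs of Theorems 1 and 2

In the lower bounds, we pass to a subsequence along which $V$ converges to its lower limit, which we may assume finite.

**Part (a).** Pairwise averaging has $U=0$. It corresponds to $\theta\equiv0$, so $V\to e^{-t/2}$.

Conversely, suppose $U(w)\to0$. For any $u\in(0,1)$, Lemma 2 gives $h(t)\langle w,G\rangle\to h(0)$. By Cauchy–Schwarz and (2),
$$\lim V(w)\ge\frac{h(0)^2}{h(t)^2q(t)}=\frac{\theta(t)}{u}\,e^{-t}.$$
As $u\to0$, the right side tends to $e^{-t/2}$.

**Part (b).** Let $A$ be as in Lemma 2, with $\limsup U(A)\le u$. By (1) and Cauchy–Schwarz, the first term in Lemma 2 is at most $u+o(1)$. Hence
$$\liminf\,\langle A,G^{[s]}\rangle\ge\frac{h(0)-u}{h(s)}\ge\theta(s)f(u)e^{-s}. \tag{7}$$
Taking $s=t$ in the first inequality and applying Cauchy–Schwarz once more,
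$$\liminf\|A\|^2\ge\frac{(h(0)-u)^2}{h(t)^2q(t)}=\theta(t)f(u)e^{-t}. \tag{8}$$
With $A=w$, this is the second bound in (b).

For the first bound, note that $|w_i|^2\ge1/m_i$. In reversed time, $m_i$ is a birth chain with rates $k(N-k)/(N-1)\le k$. It is dominated by the Yule process, so $V\ge v_0(t)$ for every $N$.

**Part (c), upper bound.** Run Algorithm 1 with parameter $v$. On the tree,
$$|w_i|^2=|G_i|^2+(1-Y_i^2)/n_i,\qquad \mathbb E[Y^2/n]\ge(\mathbb EY)^2/\mathbb En=e^{-t}.$$
By (1), $V\le v_0(t)+(f(v)-1)e^{-t}$.

Since $I_j=M_j(t)+R$, Lemma 3 gives $\sqrt U\le\sqrt v+K\sqrt{(t+1/v)e^{-t}}$ for an absolute constant $K$. The assumption $ue^{t/2}\to\infty$ implies $(t+1/u)e^{-t}=o(u)$. So some $v=(1-o(1))u$ achieves $U\le u$. It remains to note that
$$e^tv_0(t)=t+o(1),\qquad f(v)-1=\frac{(1-u)^2}{4u}+o(1/u).$$

**Part (c), lower bound.** Given a rule $w$ with $\limsup U(w)\le u$, put
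$$A=w-p+p^\circ,\qquad p^\circ_{ij}=\mathbf 1\{j\to i\}/\mathbb Em_i .$$
This matrix is causal and has mean row sum one. The rows of $w-p$ sum to zero, so they are orthogonal to the rows of $p$ and of $p^\circ$. Therefore
$$\|A\|^2=V(w)-v_0(t)+e^{-t}+o(1).$$

On the tree, the influence of $p-p^\circ$ is the variable $R$ of Lemma 3 with parameter one. Thus
$$\limsup U(A)\le v:=\big(\sqrt u+K\sqrt{te^{-t}}\big)^2=(1+o(1))u .$$
If $v<1$, apply (8) with parameter $v$. Then $\theta(t)\to1$, and
$$\lim V(w)\ge v_0(t)+\big(f(u)-1-o(1/u)\big)e^{-t}.$$
If $v\ge1$, then $u=1-o(1)$, and the same bound follows from $V\ge v_0(t)$. ∎

**Theorem 2.** On the tree, $p$ coincides with Algorithm 1 for $u=1$. So $V=\mathbb E[1/n]=v_0(t)$ and $I_j=M_j(t)+R$. Here $\operatorname{Var}M_j(t)=1-e^{-t}$ and $\mathbb ER^2\lesssim te^{-t}$, which gives the claim. ∎

### A.5 Proof of Theorem 3

We omit terms that vanish as $N\to\infty$. Write $f=f(u)$, and suppose $V\le\alpha fe^{-t}$ with $\alpha\ge1$. Fix $s\in[t/2,t]$, so that $\theta(s)\ge1/\sqrt2$.

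Let $w(s)$ be the weights at time $s$. The rule is cache-free and convex, so $w=Bw(s)$ for a stochastic matrix $B$ supported on routes over $[s,t]$. Let $k$ be a uniformly random agent and let $\Lambda=\sum_iB_{ik}$. Then $\mathbb E\Lambda=1$.

When $n_i=m_i$, we have $w_i\cdot G_i^{[s]}=\sum_lB_{il}\,w_l(s)\cdot G_l(s)$. The remaining rows contribute $o(1)$. So (7) gives
$$\mathbb E[\Lambda\,w_k(s)\cdot G_k(s)]\ge\tfrac12fe^{-s}. \tag{9}$$

For $L$ with $1\le\ln L\le t/2$, call $k$ *bad* if $\Lambda>L$ or if $k$ has no meeting in $(s-\ln L,s]$. This has probability at most $2/L$.

Let $D$ count the agents reached from $(k,s)$ by time $t$. It is independent of $G_k(s)$ and dominated by a geometric variable with mean $e^{t-s}$. We have $\Lambda^2\le D\sum_iB_{ik}^2$. Since all weights are nonnegative, $\mathbb E\sum_iB_{ik}^2|w_k(s)|^2\le V$. Cauchy–Schwarz, Hölder and Lemma 1 then bound the bad part of (9) by
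$$\big(V\,\mathbb E[D|G_k(s)|^2;\text{bad}]\big)^{1/2}\le\big(K\alpha L^{-1/5}\big)^{1/2}fe^{-s},$$
where $K\ge1$ is an absolute constant.

Choose $L=(16K\alpha)^5$. If $\ln L>t/2$, then $\alpha\gtrsim e^{t/10}\gtrsim t^{1/12}$. Otherwise the good part of (9) is at least $\frac14fe^{-s}$. By Cauchy–Schwarz and (1),
$$\mathbb E\big[|w_k(s)|^2;\ k\text{ meets in }(s-\ln L,s]\big]\ge\frac{fe^{-s}}{16L^2}.$$

Independently, with probability $e^{-(t-s)}$, agent $k$ has no further meeting and outputs this model. So agents whose last meeting lies in $(s-\ln L,s]$ contribute at least $fe^{-t}/(16L^2)$ to $V$. There are at least $t/(2\ln L)$ disjoint such intervals. Hence $\alpha\ge t/(32L^2\ln L)$, which again forces $\alpha\gtrsim t^{1/12}$.

By (8), we may take $\alpha=\sqrt2\,Ve^t/f\geq1$. Since $f\ge1/(4u)$, the theorem follows. ∎

### A.6 Proof of Theorem 4

**Lower bound.** If $\chi^2\le1$, then $t/(e^t-1)\le V\le2/N$. This gives $t\ge1$ and $e^t\ge Nt/2$. Hence $t\ge\ln(N/2)$, and substituting this back proves the bound.

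**Upper bound.** Let the second stage have length $r=t-s$. An agent's weights on the time-$s$ models are $c/n$, where $c$ is its vector of route counts and $n=\sum_kc_k$. In reversed time, $c$ starts as a unit vector, and a meeting $\{k,l\}$ replaces both $c_k$ and $c_l$ by their sum.

Let $m$ be the size of the support of $c$, and let $P=\sum_kc_k(c_k-1)$. Then
$$|c/n|^2\le1/m+P/n^2 .$$

*The term $1/m$.* Let $\phi_r(k)$ be the expected reciprocal size at time $r$ of a Yule process started from $k$ individuals. Integrating its generating function, with $\pi=e^{-r}$, gives
$$\phi_r(k)=\int_0^1\frac{\pi x^{k-1}}{\pi+(1-\pi)x}\,dx .$$
The denominator is at least $x$, so $\phi_r(k)-\phi_r(k+1)\le e^{-r}/(k(k-1))$ for $k\ge2$. The birth rate of $m$ falls short of the Yule rate by $m(m-1)/(N-1)$. Dynkin's formula for $\phi_{r-\tau}(m_\tau)$ gives
$$\mathbb E[1/m]\le v_0(r)+\int_0^r\frac{e^{-(r-\tau)}}{N-1}\,d\tau\le v_0(r)+\frac1{N-1}.$$

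*The term $P/n^2$.* A meeting increases $P$ by $c_k(c_k-1)+c_l(c_l-1)+4c_kc_l$. So $P$ has drift at most $P+2n^2/(N-1)$.

The same meeting multiplies $n^{-2}$ by $1-\psi(x_k+x_l)$, where $x_k=c_k/n$ and $\psi(x)=1-(1+x)^{-2}$. Once $n>1$, the largest entry of $c$ occurs at least twice. Thus all $x_k\le\frac12$ whenever $P>0$. Since $\psi$ is concave, $\psi(\frac12)=\frac59$ and $\psi''\ge-6$,
$$\psi(x_k+x_l)\ge\tfrac{10}9(x_k+x_l)-6x_kx_l .$$
Summing over pairs and using $P\le n^2$, the drift of $P/n^2$ is at most
$$\frac{P}{n^2}+\frac2{N-1}-\frac P{n^2}\Big(\frac{10}9-\frac3{N-1}\Big)\le-\frac19\,\frac P{n^2}+\frac5{N-1}.$$
Hence $\mathbb E[P/n^2]\le45/(N-1)$.

*The first stage.* Averaging coordinates $k$ and $l$ of a probability vector $x$ lowers $|x-\mathbf 1/N|^2$ by $(x_k-x_l)^2/2$. Pairwise averaging therefore contracts its expectation at rate $N/(2(N-1))\ge\frac12$. The two stages are independent, so
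$$\chi^2\le e^{-s/2}\Big(Nv_0(r)+\frac{46N}{N-1}\Big).$$
For $r=\ln N+\ln\ln N$ we have $Nv_0(r)\le3$. Thus $\chi^2\le95e^{-s/2}=\varepsilon$. ∎

### A.7 Proofs of Proposition 1 and Corollary 1

By symmetry,
$$\mathbb E\,ww^\top=(V-\kappa)\mathrm{Id}+\kappa\mathbf 1\mathbf 1^\top,\qquad \kappa=\frac{1+U-V}{N-1}.$$
The errors have second-moment matrix $\alpha\,\mathrm{Id}+\beta\mathbf 1\mathbf 1^\top$. With noise variance $\sigma^2$ and $S=(1-\eta)^2\alpha+\eta^2\sigma^2$, one epoch maps
$$\alpha\mapsto(V-\kappa)S,\qquad\beta\mapsto(1-\eta)^2\beta+\kappa S .$$
The recursion converges, and at its fixed point
$$\alpha+\beta=\frac{\eta^2\sigma^2}{1-(1-\eta)^2(V-\kappa)}\Big(V-\kappa+\frac{\kappa}{\eta(2-\eta)}\Big).$$
Centralized FL has $V=\kappa=1/N$. Taking the ratio and letting $N\to\infty$ proves Proposition 1.

The first two rows of Corollary 1 follow from Theorems 1(a) and 2. Put $u_0=\sqrt{\lambda e^{-t}/2}$, so that $e^{-t/2}\ll u_0\ll1$. The upper bound in Theorem 1(c) gives the third row, whose value is $2u_0+2\lambda te^{-t}$.

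For the last row, use $\mathcal E\ge U+2\lambda V$ and consider three cases.

- If $U\ge2u_0$, use $V\ge v_0(t)\geq te^{-t}$.
- If $U\le u_0/2$, apply Theorem 1(c) at $u_0/2$.
- Otherwise, Theorem 1(c) gives $\mathcal E\ge(1-o(1))(U+u_0^2/U+2\lambda te^{-t})$.

In each case $\mathcal E\ge(1-o(1))(2u_0+2\lambda te^{-t})$. ∎
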